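# Low-Risk Kidney Exchange with Recourse Cannot Beat the Factor 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pairwise kidney exchange game with *recourse*: an agent may privately match her hidden vertices together with her reported vertices that the mechanism left unmatched. Esfandiari and Kortsarz introduced bounded-risk truthful mechanisms and almost truthful deterministic mechanisms for kidney exchange, both with approximation ratio 2. We show that, with recourse, neither kind can have a smaller ratio. For two or more agents and large $n$, every $(2-\varepsilon)$-approximation mechanism has an instance with at most $n$ vertices on which some utility has standard deviation $\Omega(\varepsilon n)$, or some agent gains $\Omega(\varepsilon n)$ by hiding.

For two agents both bounds are tight. For $\varepsilon\le 2/3$ we find the least standard deviation of a truthful mechanism asymptotically up to a factor $1+\varepsilon$, and exactly if the output must be a maximal matching. One endpoint of this trade-off is a truthful $4/3$-approximation for two agents. Finally, truthfulness alone does not cause the barrier: for each fixed number of agents we give a truthful mechanism with ratio below 2.

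## 1 Introduction

A patient whose willing kidney donor is incompatible may swap donors with another patient in the same position. Hospitals pool their patient-donor pairs to find more such swaps. A hospital, however, cares about its own patients. It may withhold some pairs, wait for the central matching, and then arrange further swaps internally.

Randomization helps to remove the incentive to withhold, but it exposes a hospital to risk: its expected number of transplants can be high even though it often receives none. Esfandiari and Kortsarz [7] therefore asked for truthful mechanisms with small utility variance, and for deterministic mechanisms in which withholding gains little. Their mechanisms serve half of the optimal number of patients. We ask how much risk, or how much incentive to withhold, is needed to serve more than half.

### 1.1 Notations and Definitions

An instance is a graph $G$ whose vertices are partitioned into sets $V_1,\dots,V_m$, one for each of $m$ agents. Let $\nu(G)$ be the size of a maximum matching, and let $\nu_i=\nu(G[V_i])$. For a matching $M$, let $V(M)$ be the set of vertices it covers, and let $u_i(M)=|V(M)\cap V_i|$.

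A mechanism $F$ maps each instance to a possibly random matching. It may depend on the names of agents and vertices, and it need not be efficiently computable. It is an *$\alpha$-approximation* if $E|F(G)|\ge\nu(G)/\alpha$ for all $G$.

We use the three-step game of [1], which is also described in [7, Section 1.1]. Agent $i$ hides a set $S\subseteq V_i$, the mechanism outputs a matching $M$ of $G-S$, and she then matches as many of her uncovered vertices as possible among themselves. She ends with
$$w_i(M)=u_i(M)+2\nu\big(G[V_i\setminus V(M)]\big).$$
The last step may use both hidden and reported vertices. We call this *recourse*, and all our theorems concern this game.

**Definition 1.** The *gain* $g(n)$ and the *risk* $\sigma(n)$ of $F$ are
$$g(n)=\sup\Big(E\,w_i(F(G-S))-E\,u_i(F(G))\Big),\qquad \sigma(n)=\sup\sqrt{\mathrm{Var}\,u_i(F(G))}.$$
The suprema range over instances with at most $n$ vertices, agents $i$, and sets $S\subseteq V_i$.

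A mechanism is *truthful* if $g\equiv0$. It is *universally truthful* if it is a fixed distribution over deterministic truthful mechanisms. In the terminology of [7], it is *bounded-risk* if $\sigma(n)=O(1)$ and *almost truthful* if $g(n)=O(\log m)$.

Throughout, $0<\varepsilon\le1$ and
$$\alpha=2-\varepsilon,\qquad \mu=\varepsilon/\alpha,\qquad\text{so that}\quad 1/\alpha=(1+\mu)/2.$$

### 1.2 Related Work

The hospitals' incentives were first studied by Roth, Sönmez and Ünver (see [10]) and by Ashlagi and Roth [2]. A path on seven vertices shows that no truthful mechanism always outputs a maximum matching.

Ashlagi et al. [1] used this path to prove a lower bound of 2 for deterministic, exactly truthful mechanisms, and they attained it for two agents. Their randomized Mix and Match mechanism has ratio 2 for any number of agents. They also proposed a $4/3$-approximation for two agents, leaving its truthfulness as a conjecture.

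Caragiannis et al. [4] gave a truthful $3/2$-approximation for two agents. They proved lower bounds of $5/4$ for truthful mechanisms, $4/3$ for truthful mechanisms that output inclusion-maximal matchings, and $3/2$ for universally truthful mechanisms.

The deterministic bound of [1] rests on a gain of one vertex, so it does not apply to almost truthful mechanisms. For bounded-risk truthful mechanisms, we know of no earlier bound above $5/4$. Blum and Gölz [3] show that deterministic mechanisms lose linear welfare or allow linear gains in a different model, with donation chains. Procaccia et al. [8] study approximation-variance trade-offs in facility location.

Esfandiari and Kortsarz [7] reduce variance by a transformation that preserves expected utilities. This preserves truthfulness when hidden vertices can be matched only with one another. With recourse it does not: Example 1 below shows that both mechanisms of [7] then allow linear gains.

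We use three earlier ideas. Our hard instance is an unevenly weighted version of the seven-vertex path. Our truthful mechanism tosses a fair coin between a smaller and a larger matching, as in [4]. Its analysis uses the matching matroid [6], which was applied to kidney exchange in [9].

### 1.3 Our Results

Our main theorem shows that the ratio 2 in the two theorems of [7] cannot be lowered, even if variance $o(n^2)$ and gain $o(n)$ are allowed simultaneously.

**Theorem 1.**
(a) *For $m\ge2$, every $(2-\varepsilon)$-approximation mechanism satisfies, for all $n$,*
$$\sigma(n)+g(n)\ \ge\ \frac{\varepsilon n}{128}-1 .$$
(b) *For $m=2$, there is a deterministic $(2-\varepsilon)$-approximation with $g(n)\le\varepsilon n/2+2$.*

For two agents, ratio 2 is achievable with no risk and no gain [1]. Hence 2 is the exact threshold. For truthful mechanisms we also obtain the leading constant.

**Theorem 2.**
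(a) *For $m\ge2$, every truthful $\alpha$-approximation satisfies*
$$\limsup_{n\to\infty}\frac{\sigma(n)}n\ \ge\ \frac1{1+\varepsilon}\cdot\frac{\varepsilon}{2\alpha}.$$
*If its output is always inclusion-maximal, the factor $1/(1+\varepsilon)$ can be dropped.*

(b) *For $m=2$ and $\varepsilon\le2/3$, there is a polynomial-time truthful $\alpha$-approximation with inclusion-maximal output and $\sigma(n)\le\frac{\varepsilon}{2\alpha}n+1$.*

At $\varepsilon=2/3$ this is a truthful $4/3$-approximation. It improves the ratio $3/2$ of [4] and meets their lower bound for inclusion-maximal mechanisms. It also shows that recourse is needed in Theorem 1(a). Without recourse, applying the transformation of [7] to this mechanism gives a bounded-risk truthful $4/3$-approximation for two agents.

By Theorem 2, the optimal variance for two agents is of order $\varepsilon^2n^2$. Universal truthfulness raises it to order $\varepsilon n^2$.

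**Theorem 3.**
(a) *For $m\ge2$, every universally truthful $(2-\varepsilon)$-approximation has $\sigma(n)^2\ge\varepsilon\lfloor n/2\rfloor^2/8$.*
(b) *For $m=2$ and $\varepsilon\le1/3$, there is one with $\sigma(n)^2\le2\varepsilon n^2$.*

Finally, for each fixed $m$, ratios below 2 become possible once risk is unrestricted.

**Theorem 4.** *For every $m\ge2$, there is a universally truthful mechanism with approximation ratio at most $2-\frac1{m(m+1)^2}$.*

For $m\ge3$ we do not determine whether ratio 2 itself is achievable with recourse by a bounded-risk truthful mechanism or an almost truthful deterministic one.

## 2 A lower bound on risk and gain

A predictable mechanism can be exploited: an agent who knows roughly how many of her reported vertices will be left over can hide just enough partners for them.

**Example 1.** Let $N$ be even. Take $N$ disjoint edges between $X\subseteq V_1$ and $Y\subseteq V_2$, and add a set $Z\subseteq V_1$ of $N/2$ vertices, each adjacent to all of $X$. Mix and Match always uses $N/2$ internal edges. With probability $1/2$ it also matches the rest of $X$ to $Y$. So agent 1 expects $5N/4$.

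If she hides $Z$ and a mechanism matches $t$ of the $N$ edges, she ends with
$$t+2\min(N/2,\,N-t)=3N/2-|t-N/2|.$$
Under Mix and Match, $t$ is $0$ or $N$ with equal probability, so hiding does not pay.

Now consider a mechanism with risk at most $\sigma$ whose expected utilities on these two instances are within $\Delta$ of those of Mix and Match. Then $E|t-N/2|\le\sigma+\Delta$, and hiding gains at least $N/4-\sigma-2\Delta$. The randomized mechanism of [7] has $\Delta=0$ and $\sigma=O(1)$. The deterministic one has $\Delta=O(\log m)$ and $\sigma=0$. With recourse, both allow gains of $\Omega(n)$.

A different mechanism could repair this example by giving agent 1 more when she reports $Z$. We now build an instance in which both agents would need such compensation, and no matching is large enough to provide it.

Fix integers $N\ge1$ and $c\ge s\ge1$, and put $z=N+c-s$. The graph $G_s$ consists of seven independent sets:

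```
 set     L       P       Q       R       Z       X       Y
         ● ----- ○ ----- ○ ----- ● ===== ● ===== ● ----- ○
 size    N       N       N       N       z       c       c
```

Black sets belong to agent 1 and white sets to agent 2. Any other agents own no vertices. A single line is a perfect matching, and a double line is a complete bipartite graph. We use two induced subgraphs, neither of which depends on $s$:

- $A=G_s[X\cup Y]$ consists of $c$ disjoint edges.
- $B=G_s-(X\cup Z)$ consists of $N$ disjoint four-vertex paths and the isolated vertices $Y$.

For a mechanism $F$, define the random variables $t=u_1(F(A))$ and $u=u_1(F(B))$.

**Lemma 1.** *For every mechanism, with $g=g(5N+3c)$,*
$$E\min(u,2s)\ \le\ s+E|t-s|+4g .$$

*Proof.* All graphs below have at most $5N+3c$ vertices.

Let $\lambda$ and $\rho$ be the numbers of vertices of $L$ and $R$ covered by $F(B)$, so $u=\lambda+\rho$. Let $h$ be the number of paths of $B$ in which exactly one of the two end edges is used. Then $|\lambda-\rho|\le h$. Each such path leaves a vertex of agent 2 uncovered, so $u_2(F(B))\le2N-h$. She can obtain $2N$ by hiding everything, and therefore $Eh\le g$.

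*Agent 1 in $G_s$.* Suppose she hides $X\cup Z$, so that the mechanism sees $B$. She can then match $Z$ to the $N+c-\rho$ uncovered vertices of $R\cup X$. She ends with
$$u+2\min(z,\,z+s-\rho)=2z+\min(u,\ \lambda-\rho+2s)\ \ge\ 2z+\min(u,2s)-h .$$
Hence
$$E\,u_1(F(G_s))\ge2z+E\min(u,2s)-2g.\tag{1}$$

*Agent 2 in $G_s$.* First regard $H=G_s-(P\cup Q)$ as the true instance. If agent 1 hides $L\cup R\cup Z$, the mechanism sees $A$, and she ends with
$$t+2\min(z,\,z+s-t)=2z+s-|t-s|.$$
Thus $E\,u_1(F(H))\ge2z+s-E|t-s|-g$.

Every edge of $H$ either meets $Z$ or joins $X$ to $Y$. So every matching $M$ of $H$ has $u_1(M)\le2z+u_2(M)$, which gives
$$E\,u_2(F(H))\ge s-E|t-s|-g .$$
In $G_s$, agent 2 can present $H$ by hiding $P\cup Q$, and she can match those vertices privately. Hence
$$E\,u_2(F(G_s))\ge2N+s-E|t-s|-2g.\tag{2}$$

The set $P\cup R\cup X$ meets every edge of $G_s$. So the two utilities in $G_s$ sum to at most $4N+2c=2z+2N+2s$. Adding (1) and (2) proves the lemma. ∎

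Now let $F$ be an $\alpha$-approximation. We have $\nu(A)=c$, $\nu(B)=2N$ and $2|F(B)|\le u+2N$. Therefore
$$Et\ge c/\alpha,\qquad Eu\ge4N/\alpha-2N=2\mu N.\tag{3}$$

*Proof (of Theorem 1(a)).* Set $N=\lfloor n/8\rfloor$ and $c=\lfloor\mu N\rfloor$. Since $\mu\le1$, we have $5N+3c\le n$. If $c=0$, then $\varepsilon N<2$ and the claimed bound is negative. So assume $c\ge1$.

Put $s=\lceil Et\rceil$ and $\sigma=\sigma(n)$. Then $1\le s\le c$ and $E|t-s|\le\sigma+1$. By (3), $2s\le Eu$, so
$$E\min(u,2s)\ge2s-E\max(Eu-u,0)=2s-\tfrac12E|u-Eu|\ge2s-\sigma/2 .$$
Lemma 1 now gives $s\le\frac32\sigma+4g(n)+1$. On the other hand,
$$s\ge c/\alpha\ge\varepsilon N/4-1\ge\varepsilon n/32-5/4 .$$
Thus $4(\sigma+g(n))\ge\varepsilon n/32-9/4$, which implies the claim. ∎

*Proof (of Theorem 2(a)).* Let $\theta=\limsup\sigma(n)/n$, and fix $\theta'>\theta$. Choose $c$ so large that $\sigma(2c)+1\le2\theta'c$. Put $s=\lceil Et\rceil$ and $\eta=2\alpha\theta'$. By (3), $E|t-s|\le\eta s$. Lemma 1 with $g=0$ gives, for every $N$,
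$$\Pr[u\ge2s]\le(1+\eta)/2 .$$

For large $N$, the number $a=Eu-2s\ge2\mu N-2c$ is positive. Cantelli's inequality gives
$$\frac{1-\eta}2\le\Pr[u\le Eu-a]\le\frac{\mathrm{Var}\,u}{\mathrm{Var}\,u+a^2}.$$
If $\eta<1$, it follows that $\mathrm{Var}\,u\ge a^2\frac{1-\eta}{1+\eta}\ge a^2(1-\eta)^2$. Therefore
$$\sigma(4N+c)\ge(1-\eta)(2\mu N-2c),$$
and for large $N$ this is trivially true when $\eta\ge1$.

Let $N\to\infty$ and then $\theta'\to\theta$. We obtain $\theta\ge(1-2\alpha\theta)\mu/2$. Since $\alpha\mu=\varepsilon$, this says $\theta\ge\mu/(2(1+\varepsilon))$.

If the output is always inclusion-maximal, take $c=s=1$. Then $t=1$, so the argument applies with $\eta=0$ and gives $\theta\ge\mu/2$. ∎

*Proof (of Theorem 3(a)).* Lemma 1 assumes no approximation guarantee, so it applies with $g=0$ to each deterministic mechanism in the distribution. If such a mechanism has $t\ge1$, take $s=t$. Then $\min(u,2t)\le t$, so $u\le t\le c$. Hence $u>c$ implies $t=0$.

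Since $u\le2N$, (3) gives $2\mu N\le c+2N\Pr[t=0]$. The distribution of $t$ does not depend on $N$, so $\Pr[t=0]\ge\mu$. Consequently
$$\mathrm{Var}\,t\ge\Pr[t=0]\,(Et)^2\ge\mu c^2/\alpha^2\ge\varepsilon c^2/8 .$$
Take $c=\lfloor n/2\rfloor$. ∎

## 3 Two-agent mechanisms with small risk or small gain

We start from a matching that improves both agents equally over what they can do alone. We then give one agent a limited number of extra matches.

In this section there are two agents. For use in Section 4, the graph may also contain the vertices of a fixed matching $J$. These vertices belong to neither agent and cannot be hidden. For Theorems 1 and 2, $J$ is empty.

Call a vertex set *coverable* if some matching covers it. The coverable sets are the independent sets of a matroid, whose bases are the vertex sets of maximum matchings [6]. In particular, the vertices of any matching are all covered by some maximum matching.

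**Definition 2.** An *internal optimum* is a matching $I=I_1\cup I_2\cup J$, where $I_i$ is a maximum matching of $G[V_i]$. A matching is *safe* if it covers $V(I)$ for some internal optimum $I$. The *excess* of agent $i$ in $M$ is $e_i(M)=u_i(M)-2\nu_i$.

Let $T=2(\nu(G)-\nu_1-\nu_2-|J|)$. Every matching that covers $V(J)$ has $e_1+e_2\le T$, with equality if it is maximum.

Choose a safe maximum matching $M^*$ that maximizes $\min(e_1,e_2)$. Call this value $\beta$, and put $d=T/2-\beta$. The excesses in $M^*$ are $\beta$ and $\beta+2d$. If $d>0$, we say that the agent with excess $\beta+2d$ is *ahead*.

Let $I$ be an internal optimum with $V(I)\subseteq V(M^*)$. Then $M^*\oplus I$ consists of alternating cycles and augmenting paths for $I$. An agent's excess is the number of path endpoints she owns. So at least $d$ paths have both endpoints in the set of the agent who is ahead. Each of these paths contains at least two edges of $M^*$, because her part of $I$ is maximum. Hence
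$$d\le\nu(G)/2.\tag{4}$$

For $0\le k\le d$, obtain $M_k$ from $M^*$ by switching $d-k$ of these paths back to $I$. The matching $M_k$ is safe and has $\nu(G)-d+k$ edges. The agent who is ahead has excess $\beta+2k$, and an agent who is not ahead has excess $\beta$.

When $J=\emptyset$, every $M_k$ is inclusion-maximal. An internal edge between uncovered vertices would enlarge $I_1$ or $I_2$. An edge between uncovered vertices of different agents would raise both excesses above $\beta$, and extending the result to a maximum matching would contradict the choice of $M^*$.

**Lemma 2.** *If agent 2 is ahead, every safe maximum matching has $e_1\le\beta$.*

*Proof.* Suppose that a safe maximum matching $M$ has $e_1(M)>\beta$. Let $U=V(M^*)$ and $U'=V(M)$. Let $C\subseteq U$ and $C'\subseteq U'$ be vertex sets of internal optima. The vertex sets of internal optima are themselves the bases of a matroid, namely the matching matroid of $G[V_1]\cup G[V_2]\cup J$.

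We transform $(U,C)$ into $(U',C')$ through pairs of the same kind. While $C\ne C'$, base exchange lets us replace an element of $C\setminus C'$ by some $b\in C'\setminus C$. If $b\in U$, keep $U$. Otherwise, extend the new set $C$ to a maximal coverable subset of $U\cup\{b\}$. This subset is a base, and it differs from $U$ by one exchange.

Once $C=C'$, move $U$ to $U'$ by base exchanges. These remove only elements of $U\setminus U'$, so they preserve $C\subseteq U$.

Each step changes $e_1$ by at most one. Some safe maximum matching therefore has $e_1=\beta+1$ and $e_2=\beta+2d-1\ge\beta+1$. This contradicts the definition of $\beta$. ∎

The next lemma handles recourse. Suppose that agent 1 hides $S$, and use primes for quantities computed in $G'=G-S$.

**Lemma 3.** *Let $M$ be a safe matching of $G'$, with excesses $e_1'$ and $e_2'$ in $G'$. Let $v=w_1(M)-2\nu_1$. Then:*

1. *$v\le e_1'$;*
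2. *$v+e_2'\le T$;*
3. *$G$ has a safe maximum matching with $e_1\ge v$ and $e_2\ge v+e_2'-e_1'$.*

*Proof.* Let $\hat M$ be agent 1's private matching. Let $I_1'\cup I_2\cup J$ be an internal optimum of $G'$ whose vertices are covered by $M$. Then $I_1'\cup\hat M$ is a matching of $G[V_1]$, so
$$D=\nu_1-|I_1'|-|\hat M|\ge0,\qquad v=e_1'-2D.$$
This proves (1). Statement (2) holds because $M\cup\hat M$ is a matching of $G$ that covers $V(J)$ and has excesses $v$ and $e_2'$.

For (3), choose a maximum matching $I_1$ of $G[V_1]$ that covers $V(I_1'\cup\hat M)$. Put
$$C=V(I_1\cup I_2\cup J),\qquad W=V(M\cup\hat M),\qquad\tau=|C\setminus W|.$$
Then $C\setminus W\subseteq V_1$ and $\tau\le2D$.

Extend $C$ to a maximal coverable subset $U$ of $C\cup W$. Since $W$ is coverable, $|U|\ge|W|$. So $U$ omits at most $\tau$ vertices of $C\cup W$, and
$$|U\cap V_1|\ge|W\cap V_1|,\qquad|U\cap V_2|\ge|W\cap V_2|-2D .$$
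A maximum matching that covers $U$ is safe and has the required excesses. ∎

**Lemma 4.** *For $0\le k\le d'$, let $v_k=w_1(M_k')-2\nu_1$.*

1. *If $k=0$, or if agent 1 is not ahead in $G'$, then $v_k\le\min(\beta,\beta')$.*
2. *If agent 1 is ahead in $G'$, then $v_k\le\beta+2k$ and $v_0+v_k\le T$.*
3. *If agent 2 is ahead in $G$, then $v_k\le\beta$.*

*Proof.* In case (1), $e_1'=\beta'\le e_2'$. Lemma 3(1) gives $v_k\le\beta'$. Lemma 3(3) gives a safe maximum matching of $G$ with both excesses at least $v_k$, so $v_k\le\beta$.

In case (2), $e_1'=\beta'+2k$ and $e_2'=\beta'$. Lemma 3(3) gives $\beta\ge v_k-2k$. Lemma 3(2) and case (1) give $v_k\le T-\beta'\le T-v_0$.

Statement (3) follows from Lemma 3(3) and Lemma 2. ∎

Lemmas 2–4 also hold with the agents interchanged. By Lemma 4(1), the deterministic mechanism that outputs $M_0$ is truthful.

*Proof (of Theorem 2(b)).* Set
$$K=\lceil\mu\,\nu(G)\rceil,\qquad k=\min(d,K).$$
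The mechanism outputs $M_0$ or $M_k$, each with probability $1/2$. Both matchings are inclusion-maximal. Each utility has standard deviation at most $k\le\mu n/2+1$.

*Approximation.* The expected size is $\nu(G)-d+k/2$. If $k=d$, then by (4) this is at least $3\nu(G)/4$, which is at least $\nu(G)/\alpha$ because $\alpha\ge4/3$. If $k=K$, it is at least $(1+\mu)\nu(G)/2=\nu(G)/\alpha$.

*Truthfulness.* By symmetry, consider agent 1. Hiding gives her expected excess $(v_0+v_{k'})/2$, while reporting everything gives her at least $\beta$. If she is not ahead in $G'$, or if agent 2 is ahead in $G$, then Lemma 4 bounds both $v_0$ and $v_{k'}$ by $\beta$.

In the remaining case she is ahead in $G'$, and in $G$ either she is ahead or $d=0$. Her truthful expected excess is then $\beta+k$. Hiding cannot increase the size of a maximum matching, so $k'\le K'\le K$. Lemma 4 gives
$$v_0+v_{k'}\le\min(2\beta+2K,\ T)=2\beta+2\min(K,d)=2(\beta+k).$$

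*Running time.* A set $\bar U$ is the uncovered set of a safe maximum matching with both excesses at least $b$ exactly when the following conditions hold.

- $\bar U$ is a base of the dual of the matching matroid of $G$.
- For $i=1,2$, the set $\bar U\cap V_i$ is independent in the dual of the matching matroid of $G[V_i]$, and it has at most $|V_i|-2\nu_i-b$ elements.

When these size bounds are nonnegative, the second condition defines a direct sum of truncated matroids. Independence in both matroids can be tested by matching computations. Running matroid intersection [5] for each $b$ therefore finds $M^*$ in polynomial time. ∎

*Proof (of Theorem 1(b)).* Output $M_k$ with $k=\min(d,\lceil\mu\,\nu(G)/2\rceil)$. If $k=d$, this matching is maximum. Otherwise, by (4), its size is at least $(1+\mu)\nu(G)/2$.

A truthful agent has excess at least $\beta$. By Lemma 4, a hiding agent has excess at most $\beta+2k'$. Her gain is at most $2k'\le\mu n/2+2\le\varepsilon n/2+2$. ∎

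## 4 Universally truthful mechanisms

Let $m\ge2$. For each agent $l$, fix a maximum matching $I_l$ of $G[V_l]$ by a rule that depends only on her reported graph. Put $I=\bigcup_lI_l$. For a set $\Gamma$ of one or two agents, define
$$J=\bigcup_{l\notin\Gamma}I_l,\qquad G_\Gamma=G\Big[V(J)\cup\bigcup_{l\in\Gamma}V_l\Big].$$
We define a deterministic mechanism $F_\Gamma$ as follows.

- If $|\Gamma|=1$, it outputs a maximum matching of $G_\Gamma$ that covers $V(I)$.
- If $|\Gamma|=2$, it outputs the matching $M_0$ of Section 3, computed in $G_\Gamma$ with this $J$.

For the analysis, fix a maximum matching of $G$ that covers $V(I)$. Its symmetric difference with $I$ contains $\nu(G)-|I|$ vertex-disjoint augmenting paths. Let $a_\Gamma$ count the paths whose endpoints have exactly $\Gamma$ as their set of owners.

**Lemma 5.** *Each $F_\Gamma$ is truthful, and $|F_\Gamma(G)|\ge|I|+a_\Gamma$.*

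*Proof.* For an agent $l\notin\Gamma$, the covered vertices are exactly those of the matching $I_l$ of her reported graph. Together with her private matching, this is a matching of her true internal graph. So she ends with at most $2\nu_l$, which is what she receives by reporting everything.

An agent in $\Gamma$ cannot change $J$. If $|\Gamma|=2$, she cannot gain by Lemma 4(1). If $|\Gamma|=1$, her truthful utility is $2\nu(G_\Gamma)-2|J|$. Any deviation ends in a matching of $G_\Gamma$ that covers $V(J)$, so it gives her no more.

The inner vertices of an augmenting path lie in $V(I)$. Hence the paths counted by $a_\Gamma$ lie in $G_\Gamma$. Augmenting $I$ along them proves the size bound when $|\Gamma|=1$. When $|\Gamma|=2$, it gives a safe matching with both excesses equal to $a_\Gamma$. Thus $\beta\ge a_\Gamma$, and $|M_0|=|I|+\beta\ge|I|+a_\Gamma$. ∎

We will also use the following observation. If $0\le y\le|I|$ and $0\le\kappa\le1$, then
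$$|I|+\kappa y\ \ge\ \tfrac{1+\kappa}2\,(|I|+y).\tag{5}$$

*Proof (of Theorem 3(b)).* Run each of $F_{\{1\}}$ and $F_{\{2\}}$ with probability $\mu$, and run $F_{\{1,2\}}$ otherwise. By Lemma 5, this is universally truthful.

Let $y=a_{\{1\}}+a_{\{2\}}$. Each path counted by $y$ contains an edge of $I$, so $y\le|I|$. The expected size is at least
$$|I|+\mu y+(1-2\mu)\,a_{\{1,2\}}.$$
Since $\varepsilon\le1/3$, we have $\mu\le1/5$, and so $1-2\mu\ge(1+\mu)/2$. By (5), the expected size is at least $(1+\mu)\nu(G)/2$.

Each utility lies in $[0,n]$ and takes one fixed value with probability at least $1-2\mu$. Its variance is therefore at most $2\mu n^2\le2\varepsilon n^2$. ∎

*Proof (of Theorem 4).* We use the mechanism $\mathrm{Match}_\Pi$ of [1], where $\Pi$ is a bipartition of the agents. It considers the matchings that contain a maximum matching of every $G[V_l]$ and use no edge between distinct agents on the same side of $\Pi$. It outputs a largest one, breaking ties serially in favor of the agents on the first side and then those on the second. For every fixed $\Pi$, it is truthful with recourse [1, Theorem 5.1 of the arXiv version].

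Let $\delta=1/(2(m+1))$. With probability $1-\delta$, run $\mathrm{Match}_\Pi$ for a uniformly random bipartition with sides of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Otherwise, run a uniformly random one of the $m(m+1)/2$ mechanisms $F_\Gamma$. The mixture is universally truthful, and it runs each $F_\Gamma$ with probability $\kappa=1/(m(m+1)^2)$.

Suppose that $x$ of the augmenting paths are single edges and $y$ are longer. Then $\nu(G)=|I|+x+y$ and $y\le|I|$. Each single edge joins two different agents, whom $\Pi$ separates with probability
$$\lfloor m^2/4\rfloor\Big/\tbinom m2\ \ge\ \frac{m+1}{2m}.$$
Adding the separated edges to $I$ gives a matching that $\mathrm{Match}_\Pi$ considers. Together with Lemma 5, this shows that the expected size is at least
$$|I|+(1-\delta)\frac{m+1}{2m}\,x+\kappa y\ =\ |I|+\kappa y+\frac12\Big(1+\frac1{2m}\Big)x .$$
By (5) and $\kappa\le1/(2m)$, this is at least $(1+\kappa)\nu(G)/2$. The ratio is at most $2/(1+\kappa)\le2-\kappa$. ∎
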